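\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\st{\le_{\mathrm{st}}}
\title{An Exact Isoperimetric Inequality for Covering a Random Point in a Product Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $X$ have $n$ independent coordinates and lie in a set $A$ with probability $\alpha$.
Split the coordinates into as few blocks as possible, so that each block is a single coordinate or agrees with a point of $A$.
We find the largest possible tail probabilities of the number of blocks, for every $n$ and $\alpha$.
They are binomial, or Poisson if $n$ is unrestricted.
This solves one form of Talagrand's isoperimetric problem for control by several points.
For monotone subadditive functions of independent variables, it gives optimal tail bounds in terms of one quantile, provided no single variable contributes more than that quantile.
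It also leads to the optimal constants in the linear bound on the mean of such a function by its median and a bound on single contributions.
\end{abstract}

\section{Introduction}
Many estimates in probability and stochastic optimization deduce the whole upper tail of a function of independent random variables from one quantile.
The usual tools are the inequality of Hoffmann-J{\o}rgensen~\cite{HJ74}, its refinement by Klass and Nowicki~\cite{KN03}, and Talagrand's inequality for control by several points~\cite{Talagrand89,Talagrand95}.
We prove an inequality of the last kind which is attained in every dimension.

Let $X=(X_1,\dots,X_n)$ have independent coordinates in Polish spaces $\Omega_1,\dots,\Omega_n$, and let $A$ be a Borel subset of their product.
Call $I\subseteq[n]:=\{1,\dots,n\}$ \emph{matched} at $x$ if some $y\in A$ has $y_i=x_i$ for all $i\in I$.
The \emph{covering number} $\chi_A(x)$ is the least number of blocks in a partition of $[n]$ in which every block is a singleton or is matched at $x$.
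It is universally measurable, and for $n\ge2$ it equals $1$ exactly on $A$.

\begin{theorem}
\label{main}
Let $n\ge2$ and $\P(X\in A)=\alpha\in(0,1)$.
Let $U$ and $V$ be binomial with $n$ trials and let $W$ be Poisson, with parameters chosen so that
\begin{align*}
\P(U\le1)=\P(V=0)=\P(W\le1)=\alpha .
\end{align*}
Then for every non-decreasing function $\phi$,
\begin{align}
\label{main1}
\E\phi(\chi_A(X))&\le\max\left\{\E\phi(\max\{1,U\}),\ \E\phi(\min\{n,1+V\})\right\}\\
\label{main2}
&\le\E\phi(\max\{1,W\}).
\end{align}
\end{theorem}

Throughout, we define $\beta$ and $\gamma$ by
\begin{align*}
\alpha=(1+\beta)e^{-\beta}=e^{-\gamma},\qquad \beta,\gamma\ge0 .
\end{align*}
Thus $\E W=\beta$, and (\ref{main2}) says that for all integers $k\ge1$
\begin{align}
\label{tail}
\P(\chi_A(X)>k)\le\P(\mathrm{Poisson}(\beta)>k).
\end{align}
For example, if $\Omega_i=[0,1]$ and $A=\{x:\sum_i x_i\le1\}$, then $\chi_A(X)$ is the number of unit bins needed to pack items of sizes $X_1,\dots,X_n$.
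If $A\subseteq\{0,1\}^n$ is the family of independent sets of a hypergraph whose edges have at least two vertices, then $\chi_A(x)$ is the chromatic number of the subhypergraph induced by $x\ne0$.

Talagrand considered the distance
\begin{align*}
d_q(x):=\min_{y^1,\dots,y^q\in A}\#\left\{i: x_i\notin\{y^1_i,\dots,y^q_i\}\right\}
\end{align*}
and proved \cite[Theorem~3.1.1]{Talagrand95} that for $q\ge2$
\begin{align}
\label{talagrand}
\P(d_q(X)\ge j)\le q^{-j}\alpha^{-q}.
\end{align}
With $d_0:=n$ we have $\chi_A=\min_{q\ge0}(q+d_q)$.
So Theorem~\ref{main} solves his isoperimetric problem when points of $A$ and exceptional coordinates are counted together.
We do not solve it for a prescribed pair $(q,j)$.
Sharper versions of (\ref{talagrand}) appear in \cite[Section~3.2]{Talagrand95} and in Dembo~\cite{Dembo97}.
These are also exponential moment bounds, and they do not give the extremal tail of $\chi_A$.

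A different bound comes from cutting $[n]$ greedily into matched intervals separated by single indices.
The theorem of Klass and Nowicki~\cite{KN03} on recurrences of an event then gives
\begin{align}
\label{kn}
\P(\chi_A(X)>2j-1)\le\P(\mathrm{Poisson}(\gamma)\ge j).
\end{align}
Each recurrence costs two blocks, so for large $j$ the logarithm of this bound is only about half that of (\ref{tail}).
For $\alpha=1/2$, the bounds on $\P(\chi_A(X)>9)$ from (\ref{talagrand}), (\ref{kn}) and (\ref{tail}) are about $3.7\times10^{-3}$, $7.5\times10^{-4}$ and $1.1\times10^{-5}$ respectively.

Our starting point is the work of Dance~\cite{Dance12} on a sum $S$ of independent $[0,1]$-valued variables.
Writing $\alpha=\P(S\le1)$, the dimension-free form of his optimal inequality is $\E S\le\max\{\beta,1+\gamma\}$.
Corollary~\ref{corSub} bounds the whole upper tail from the same information, and it allows any monotone subadditive function $S$ to which each variable contributes at most $1$:
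\begin{align*}
\P(S>k)\le\P(\mathrm{Poisson}(\beta)>k)\quad(k=1,2,\dots),\qquad \E S\le\beta+e^{-\beta}.
\end{align*}
For the mean of a sum, Dance's bound remains slightly better.

Now suppose that each variable contributes at most $b$, and that $S$ has median $M$.
When $M$ is much larger than $b$, the far tail is better controlled through (\ref{talagrand}), as in Schechtman~\cite{Schechtman03}.
Theorem~\ref{main} is nevertheless useful for every ratio $M/b$.
Feige and Huang~\cite{FH25} proved for subadditive valuations of a random set that $\E S\le\frac32M+\frac{11}{8}b$.
Corollary~\ref{corMedian} gives
\begin{align*}
\E S\le\tfrac32M+b\log2 ,
\end{align*}
in which neither constant can be reduced.

Both terms in (\ref{main1}) are attained by identically distributed Bernoulli variables.
If $A=\{x\in\{0,1\}^n:\sum_ix_i\le1\}$, then no block can contain two ones and
\begin{align*}
\chi_A(x)=\max\Big\{1,\sum_ix_i\Big\}.
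\end{align*}
If $A=\{0\}$, then each one needs a block to itself and
\begin{align*}
\chi_A(x)=\min\Big\{n,1+\sum_ix_i\Big\}.
\end{align*}
Hence (\ref{main1}) is exact for all $n$, $\alpha$ and $\phi$.
Neither term can be dropped: for $n=3$, the probability that $\chi_A(X)=3$ is larger in the first example when $\alpha=1/2$, and in the second when $\alpha$ is small.
Finally, $U$ converges in law to $W$ as $n\to\infty$, so (\ref{main2}) is the best bound that does not depend on $n$.

\section{Proof of Theorem~\ref{main}}
Dance~\cite{Dance12} alternates two operations: reducing each summand to two values, and merging two summands whose total is still at most $1$.
Feige~\cite{Feige06} had used a similar pair of operations for another problem about sums.
We show that after a rearrangement these operations apply to an arbitrary set $A$, with $\P(X\in A)$ held fixed in place of the mean.

Fix $\alpha$ and $\phi$.
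We call a pair $(X,A)$ a \emph{system}, with \emph{mass} $\P(X\in A)$ and \emph{value} $\E\phi(\chi_A(X))$.
When the $\Omega_i$ are totally ordered, $A$ is a \emph{down-set} if lowering any coordinate of a point of $A$ gives a point of $A$.
We use three families of systems, each with $n$ variables and mass $\alpha$.
In $\mathcal S_n$ every $\Omega_i$ is finite.
In $\mathcal T_n$ every $\Omega_i$ is $\{0,1\}$ and $A$ is a down-set.
The family $\mathcal U_n$ consists of the systems in $\mathcal T_n$ with
\begin{align}
\label{star}
A=\{0\}\cup\{e_i:i\in C\}\quad\text{for some }C\subseteq[n],
\end{align}
where $e_i$ is the $i$th unit vector.
Bernoulli variables may be degenerate, and $\st$ denotes the usual stochastic order.
Lemmas~\ref{lemmaR}, \ref{lemmaT} and~\ref{lemmaU} lead from $\mathcal S_n$ to sets of the form (\ref{star}), and Lemmas~\ref{lemmaCross} and~\ref{lemmaStar} treat those sets.

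The first step is a monotone rearrangement, a classical device which also appears in Talagrand's first proof~\cite{Talagrand89}.
We include $d_2$ for use in Section~3.

\begin{lemma}
\label{lemmaR}
Any system in $\mathcal S_n$ can be replaced by one in $\mathcal S_n$ in which each $\Omega_i$ is totally ordered, every point has positive probability and $A$ is a down-set, in such a way that $\chi_A(X)$ and $d_2(X)$ are each stochastically at least as large as before.
\end{lemma}

\begin{proof}
Delete the elements of each $\Omega_i$ that have probability zero, together with the points of $A$ that use them.
This preserves the mass and cannot decrease $\chi_A$ or $d_2$.

Call a collection of disjoint non-empty subsets of $[n]$ a \emph{pattern}, and say that $x$ \emph{fits} it if all these subsets are matched at $x$.
Each of the conditions $\chi_A(x)\le k$ and $d_2(x)\le j$ says that $x$ fits at least one pattern from a list which does not depend on $A$.

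Fix $i$ and write $x=(x_i,z)$, where $z$ holds the other coordinates. Put
\begin{align*}
a(z):=\P((X_i,z)\in A).
\end{align*}
Let $X_i'$ be a uniform variable on $(0,1]$, rounded up to the next element of the finite set $\Omega_i':=\{a(z):a(z)>0\}\cup\{1\}$.
Replace $X_i$ by $X_i'$ and $A$ by
\begin{align*}
A':=\{(u,z):u\in\Omega_i',\ u\le a(z)\}.
\end{align*}
The mass is unchanged, and every element of $\Omega_i'$ has positive probability.

Now fix $z$ and $I\subseteq[n]$.
Let $a_I$ be the maximum of $a(z')$ over all $z'$ that agree with $z$ on $I\setminus\{i\}$.
If $i\notin I$, then in both systems $I$ is matched if and only if $a_I>0$.
If $i\in I$, then $I$ is matched in the new system if and only if $X_i'\le a_I$, which has probability $a_I$.
In the old system it is matched with probability at least $a_I$.

At most one set of a pattern contains $i$.
So, given $z$, each pattern is no more likely to be fitted in the new system than in the old.
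Moreover, in the new system these events all have the form $\{X_i'\le c\}$, so the probability of a union of them is the largest of their probabilities.
Hence the probability of fitting some pattern from a given list does not increase.

The set $A'$ is closed under lowering coordinate $i$.
If $A$ was closed under lowering a coordinate $l\ne i$, then $a(z)$ is non-increasing in $z_l$, so $A'$ has the same property.
Applying the construction for $i=1,\dots,n$ proves the lemma.
\end{proof}

The second step is the extreme point argument for moment problems, as in Mulholland and Rogers~\cite{MR58}.

\begin{lemma}
\label{lemmaT}
For any system in $\mathcal S_n$ there is a system in $\mathcal T_n$ whose value is at least as large.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lemmaR}, and then keep the down-set $A$ and the function $\chi_A$ fixed.
Both mass and value are linear in the law of $X_1$.
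The laws on $\Omega_1$ that give mass $\alpha$ form a non-empty polytope, defined by non-negativity and two linear equations.
Its vertices therefore have at most two atoms.
Replace the law of $X_1$ by a vertex of greatest value, and do the same for $X_2,\dots,X_n$ in turn.

Now $X_i\in\{a_i,b_i\}$ almost surely, for some $a_i\le b_i$.
Let $\sigma$ be the map on $\{0,1\}^n$ which in coordinate $i$ sends $0$ to $a_i$ and $1$ to $b_i$.
Then $X$ has the law of $\sigma(B)$ for a vector $B$ of independent Bernoulli variables, and $A':=\sigma^{-1}(A)$ is a down-set with $\P(B\in A')=\alpha$.
A block matched at $B$ by $y\in A'$ is matched at $\sigma(B)$ by $\sigma(y)\in A$.
Thus $\chi_{A'}(B)\ge\chi_A(\sigma(B))$.
\end{proof}

\begin{lemma}
\label{lemmaU}
For any system in $\mathcal S_n$ there is a system in $\mathcal U_1\cup\dots\cup\mathcal U_n$ whose value is at least as large.
\end{lemma}

\begin{proof}
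We argue by induction on $n$.
By Lemma~\ref{lemmaT} we may take the system to be in $\mathcal T_n$, and $0\in A$ since $\alpha>0$.
If $A$ contains no point $e_i+e_j$ with $i\ne j$, then $A$ has the form (\ref{star}) and we are done.
This includes the case $n=1$.

Otherwise suppose that $e_i+e_j\in A$.
Regard $(X_i,X_j)$ as one variable with four values, leaving $A$ unchanged.
This gives a system in $\mathcal S_{n-1}$.
A matched block of the new system corresponds to a matched block of the old one.
A singleton of the new system corresponds to an old singleton or to $\{i,j\}$.
But $\{i,j\}$ is matched at every $x$, because the down-set $A$ contains $x_ie_i+x_je_j$.
So every partition allowed in the new system is allowed in the old one, and the covering number has not decreased at any point.
The induction hypothesis now applies.
\end{proof}

We next need a single crossing property.
It follows from Newton's inequalities, a standard tool for Bernoulli sums (see Samuels~\cite{Samuels65}).

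\begin{lemma}
\label{lemmaCross}
Let $N$ be a sum of at most $n$ independent Bernoulli variables.
Let $Z$ be non-degenerate, and either binomial with $n$ trials or Poisson.
If $\P(N\le s)=\P(Z\le s)$ for some $s\in\{0,1\}$, then $\P(N>k)\le\P(Z>k)$ for all integers $k\ge s$.
\end{lemma}

\begin{proof}
The support of $N$ is an interval of integers, and by Newton's inequalities $\P(N=l)/\binom nl$ is log-concave in $l=0,\dots,n$.
Multiplying by the log-concave sequence $n!/(n-l)!$ shows that $l!\,\P(N=l)$ is log-concave too.
So for either choice of $Z$, the ratio $\rho_l:=\P(N=l)/\P(Z=l)$ is unimodal on the support of $Z$, and $\{l:\rho_l\ge1\}$ is an interval.
By hypothesis this interval contains some $l\le s$.
Hence for $l>s$, the non-negative terms of the sequence $\P(N=l)-\P(Z=l)$ on that support all precede the negative ones.
These terms sum to zero, so every tail sum is at most zero.
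\end{proof}

\begin{lemma}
\label{lemmaStar}
Let $U$ and $V$ be as in Theorem~\ref{main}.
Any system in $\mathcal U_m$ with $m\le n$ satisfies
\begin{align*}
\chi_A(X)\st\max\{1,U\}\quad\text{or}\quad\chi_A(X)\st\min\{n,1+V\}.
\end{align*}
\end{lemma}

\begin{proof}
With $C$ as in (\ref{star}), put $N_C:=\sum_{i\in C}X_i$ and $N_D:=\sum_{i\notin C}X_i$.
The indices with $X_i=0$, together with one index $i\in C$ having $X_i=1$ if there is such an index, form a matched set.
Taking all other indices as singletons gives
\begin{align*}
\chi_A(X)\le Y:=\max\{1,N_C\}+N_D .
\end{align*}
Also $Y=1$ exactly when $X\in A$, so $\P(Y=1)=\alpha$.

If $C=\emptyset$ then $\P(N_D=0)=\alpha$, and Lemma~\ref{lemmaCross} with $s=0$ gives $N_D\st V$.
Since $\chi_A\le n$, the second alternative holds.

Suppose that $C\ne\emptyset$.
For positive integer-valued variables, write $Z\preceq Z'$ if $Z\st Z'$ and $\P(Z=1)=\P(Z'=1)$.
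This relation is transitive, and it is preserved when an independent Bernoulli variable is added to both sides.
Let $N$ be a sum of $r\ge1$ independent Bernoulli variables, and let $B$ be a further independent one.
We claim that
\begin{align}
\label{absorb}
\max\{1,N\}+B\preceq\max\{1,N'\}
\end{align}
for some sum $N'$ of $r+1$ independent Bernoulli variables.
Indeed,
\begin{align*}
\P(\max\{1,N\}+B\le k)&=\P(N+B\le k)\quad\text{for }k\ge2,\\
\P(\max\{1,N\}+B=1)&\le\P(N+B\le1).
\end{align*}
Start from $N'=N+B$ and raise its $r+1\ge2$ success probabilities continuously to $1$.
Then $N'$ increases stochastically and $\P(N'\le1)$ falls continuously to $0$.
Stopping when it equals $\P(\max\{1,N\}+B=1)$ gives (\ref{absorb}).

Applying (\ref{absorb}) once for each term of $N_D$, we obtain $Y\preceq\max\{1,N\}$ for a sum $N$ of $m$ independent Bernoulli variables.
Then $\P(N\le1)=\alpha$, and Lemma~\ref{lemmaCross} with $s=1$ gives the first alternative.
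\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
When all $\Omega_i$ are finite, (\ref{main1}) follows from Lemmas~\ref{lemmaU} and~\ref{lemmaStar}.

In general, take independent copies $X^{(1)},\dots,X^{(r)}$ of $X$, and for $a\in[r]^n$ put
\begin{align*}
\xi(a):=\big(X_1^{(a_1)},\dots,X_n^{(a_n)}\big).
\end{align*}
Each $\xi(a)$ has the law of $X$.
Also $\xi(a)$ and $\xi(a')$ are independent unless $a_i=a_i'$ for some $i$, which happens for a fraction at most $n/r$ of all pairs.
By Chebyshev's inequality, for any bounded universally measurable $g$, the average of $g(\xi(a))$ over $a$ tends in probability to $\E g(X)$ as $r\to\infty$.

Given the copies, the uniform law on $[r]^n$ and the set $\hat A:=\xi^{-1}(A)$ form a finite system, and $\chi_A(\xi(a))\le\chi_{\hat A}(a)$.
The mass of this system tends to $\alpha$ in probability, and the right-hand side of (\ref{main1}) is continuous in $\alpha$.
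Letting $r\to\infty$ proves (\ref{main1}).

Finally, $U$ and $1+V$ are sums of independent Bernoulli variables, and each is at most $1$ with probability $\alpha$.
Lemma~\ref{lemmaCross} with $Z=W$ and $s=1$ proves (\ref{main2}).
\end{proof}

\section{Applications}
Consider Borel functions $f(x,I)$, indexed by $I\subseteq[n]$, such that $f(x,I)$ depends only on $(x_i)_{i\in I}$.
We call $f$ \emph{monotone subadditive} if
\begin{align*}
0\le f(x,I)\le f(x,I\cup J)\le f(x,I)+f(x,J)\quad\text{for all }x,I,J .
\end{align*}
Examples are sums of non-negative numbers, operator norms of sums of positive semidefinite matrices, suprema of sums of non-negative functions, and subadditive valuations of a random set of items.
Write
\begin{align*}
S:=f(X,[n]),\qquad X^*:=\max_i f(X,\{i\}).
\end{align*}
If $A=\{x:f(x,[n])\le t\}$ and $I$ is matched at $x$ by $y\in A$, then
\begin{align}
\label{block}
f(x,I)=f(y,I)\le t .
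\end{align}

\begin{corollary}
\label{corSub}
Let $f$ be monotone subadditive and suppose that $\P(S\le t)\ge(1+\beta)e^{-\beta}$, where $\beta\ge0$.
Then for all integers $k\ge1$,
\begin{align*}
\P(S>k\max\{t,X^*\})\le\P(\mathrm{Poisson}(\beta)>k).
\end{align*}
If $X^*\le t$ almost surely, then also $\E S\le(\beta+e^{-\beta})t$.
For $t>0$ neither bound can be improved without restricting $n$.
\end{corollary}

\begin{proof}
By (\ref{block}) and subadditivity, $S\le\chi_A(X)\max\{t,X^*\}$.
If $n=1$ or $\P(X\in A)=1$, then $\chi_A(X)=1$ almost surely.
Otherwise apply (\ref{main2}), noting that $W$ increases stochastically with its mean and that $\E\max\{1,\mathrm{Poisson}(\beta)\}=\beta+e^{-\beta}$.
For optimality, take $f(x,I)=t\max\{1,\sum_{i\in I}x_i\}$ for $I\ne\emptyset$ and $f(x,\emptyset)=0$, with the Bernoulli variables of the first extremal example, and let $n\to\infty$.
\end{proof}

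Our second application concerns Talagrand's distance itself.

\begin{theorem}
\label{mean}
If $\P(X\in A)=\alpha\ge1/2$, then $\E d_2(X)\le\log(1/\alpha)$.
\end{theorem}

This is optimal, since for $A=\{0\}\subset\{0,1\}^n$ and identically distributed coordinates we have $\E d_2(X)=n(1-\alpha^{1/n})\to\log(1/\alpha)$.
In the proof, Theorem~\ref{main} controls $\P(d_2(X)\ge1)$ and the next lemma controls the rest of the tail.
Its case $m=0$ is of the Klass--Nowicki type.
For $m\ge1$ we use a Doob transform of a chain whose remaining lifetime decreases stochastically at each jump.
Aldous~\cite{Aldous16} used this kind of monotonicity to bound variances.

\begin{lemma}
\label{lemmaBias}
Let $\P(X\in A)=e^{-\gamma}$ with $0<\gamma<\infty$.
Let $R:=\min\{E_1,1\}+\min\{E_2,1\}$, where $E_1,E_2$ are independent exponential variables of rate $\gamma$.
Then for all integers $m\ge0$,
\begin{align*}
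\P(d_2(X)\ge m+2)\le\frac{\P(\mathrm{Poisson}(\gamma)\ge2)}{\E R^m}.
\end{align*}
\end{lemma}

\begin{proof}
The bound is continuous in $\gamma$, and the sampling argument in the proof of Theorem~\ref{main} applies equally to $d_2$.
So by Lemma~\ref{lemmaR} we may assume that $\Omega_i=\{0,\dots,r_i\}$, that all values have positive probability, and that $A$ is a down-set.

For each pair $v=(i,a)$ with $1\le a\le r_i$, let copies of $v$ arrive in an independent Poisson process of rate
\begin{align*}
\lambda_v:=\log\frac{\P(X_i\le a)}{\P(X_i\le a-1)}.
\end{align*}
Write $y\vee v$ for the point $y$ with its $i$th coordinate changed to $\max\{y_i,a\}$.
Let $X(t)$ start at $0$ and jump from $y$ to $y\vee v$ whenever $v$ arrives.
Then $X(1)$ has the law of $X$.
Let $\tau$ be the time at which $X(t)$ leaves $A$.
Since $A$ is a proper down-set, $\tau$ has finite moments, and it is the lifetime of a monotone system with independent exponential components.
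For such lifetimes $\P(\tau>t)^{1/t}$ is non-increasing in $t$, by a theorem of Birnbaum, Esary and Marshall~\cite{BEM66}.
Thus $\P(\tau>t)\ge e^{-\gamma t}$ for $t\le1$.
If $T$ is a sum of two independent copies of $\tau$, then $R\st T$, so
\begin{align}
\label{Tbounds}
\E T^m\ge\E R^m,\qquad \P(T\le1)\le\P(E_1+E_2\le1)=\P(\mathrm{Poisson}(\gamma)\ge2).
\end{align}

We realize $T$ as the absorption time of a chain that builds two points of $A$ in turn.
Its states are the pairs $(l,y)\in\{1,2\}\times A$ and an absorbing state $\partial$, and it starts at $(1,0)$.
When $v$ arrives, $(l,y)$ moves to $(l,y\vee v)$ if $y\vee v\in A$.
Otherwise $v$ is discarded, and the chain moves to $(2,0)$ if $l=1$ and to $\partial$ if $l=2$.
Write $sv$ for the state that follows $s$.
For functions $g$ with $g(\partial)=0$, the generator is
\begin{align*}
Qg(s)=\sum_v\lambda_v\,(g(sv)-g(s)).
\end{align*}
For $k\ge0$ put $h_k(s):=\E_sT^k/k!$ if $s\ne\partial$, and $h_k(\partial):=0$.
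Then $Qh_k=-h_{k-1}$ for $k\ge1$.
From $(l,y)$, the absorption time is the exit time from $A$ starting at $y$, plus an independent copy of $\tau$ if $l=1$.
As $A$ is a down-set, this exit time is non-increasing in $y$.
Hence $h_k(sv)\le h_k(s)$ for every transition.

Now modify the chain by adding a counter $k$, initially $m$.
While $k\ge1$, an arrival $v$ in state $s$ is handled as before with probability $h_k(sv)/h_k(s)$.
With the remaining probability it is discarded, $s$ is unchanged and $k$ decreases by one.
When $k=0$ all arrivals are handled as before.
The counter decreases at rate $-Qh_k(s)/h_k(s)=h_{k-1}(s)/h_k(s)$.

Let $u_k(s,t)$ be the probability that the modified chain, started from $s$ with counter $k$, is not absorbed by time $t$.
In terms of $w_k:=h_ku_k$ and $w_{-1}:=0$, its backward equations are
\begin{align*}
\frac{\partial w_k}{\partial t}=Qw_k+w_{k-1},\qquad w_k(\cdot,0)=h_k .
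\end{align*}
By the Markov property, $e^{tQ}h_j(s)=\E_s[(T-t)^j;T>t]/j!$, so the solution is
\begin{align*}
w_k(s,t)=\sum_{j=0}^k\frac{t^{k-j}}{(k-j)!}\,e^{tQ}h_j(s)=\frac{\E_s[T^k;T>t]}{k!}.
\end{align*}
The probability that the modified chain is absorbed by time $1$ is therefore
\begin{align}
\label{absorbed}
\frac{\E[T^m;T\le1]}{\E T^m}\le\frac{\P(T\le1)}{\E T^m}.
\end{align}

If it is not absorbed, then at most $m+1$ arrivals have been discarded.
The others have been collected in two points $y^1,y^2\in A$, where $y^2=0$ if the second stage has not begun.
In each coordinate $i$ with no discarded arrival we have $X_i(1)=\max\{y^1_i,y^2_i\}$.
Hence $d_2(X(1))\le m+1$, and the lemma follows from (\ref{Tbounds}) and (\ref{absorbed}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mean}]
Let $A_i$ be the projection of $A$ on $\Omega_i$, and first suppose that $X_i\in A_i$ almost surely for every $i$.
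The cases $n=1$ and $\alpha=1$ are then trivial, so we exclude them.
Singletons are matched, so $\chi_A(X)\le2$ implies $d_2(X)=0$.
By (\ref{tail}) and Lemma~\ref{lemmaBias},
\begin{align}
\label{three}
\E d_2(X)\le\P(\mathrm{Poisson}(\beta)\ge3)+\P(\mathrm{Poisson}(\gamma)\ge2)\sum_{m\ge0}\frac1{\E R^m}.
\end{align}
Here $\gamma=\beta-\log(1+\beta)\le\ell:=\log2$ and $\beta\le\beta_0=1.6783\dots$, where $(1+\beta_0)e^{-\beta_0}=1/2$.
We bound the three quantities on the right.

First, $g(\beta):=\P(\mathrm{Poisson}(\beta)\ge3)-0.35\gamma$ has derivative
\begin{align*}
g'(\beta)=\frac{\beta}{2(1+\beta)}\left(\beta(1+\beta)e^{-\beta}-0.7\right).
\end{align*}
The function $\beta(1+\beta)e^{-\beta}$ is log-concave, vanishes at $0$ and equals $\beta_0/2>0.7$ at $\beta_0$.
So $g$ decreases and then increases on $[0,\beta_0]$.
As $g(0)=0$ and $g(\beta_0)<0.238-0.242<0$, we get $\P(\mathrm{Poisson}(\beta)\ge3)\le0.35\gamma$.

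Second, $\P(\mathrm{Poisson}(\gamma)\ge2)$ is convex in $\gamma\in[0,1]$ and vanishes at $0$.
It is therefore at most $\gamma(1-\ell)/(2\ell)\le0.222\gamma$.

Third, $R$ decreases stochastically in $\gamma$, so the series is largest at $\gamma=\ell$.
There
\begin{align*}
\E R=\frac1\ell,\qquad\frac{\E R^2}{\E R}=\frac5{2\ell}-2>\frac85 .
\end{align*}
Moments are log-convex, so $\E R^m\ge(8/5)^{m-1}/\ell$ for $m\ge1$, and the series is at most $1+8\ell/3<2.85$.
Thus (\ref{three}) gives
\begin{align*}
\E d_2(X)\le(0.35+0.222\times2.85)\gamma\le\gamma .
\end{align*}

In general, put $\theta_i:=\P(X_i\notin A_i)\le1/2$.
Let $X_i':=X_i$ if $X_i\in A_i$, and otherwise draw $X_i'$ independently from the law of $X_i$ conditioned on $A_i$.
The $X_i'$ are independent and have these conditional laws, so
\begin{align*}
\P(X'\in A)=\frac{\alpha}{\prod_i(1-\theta_i)}\ge\frac12 .
\end{align*}
Changing one coordinate changes $d_2$ by at most $1$. The case already proved now gives
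\begin{align*}
\E d_2(X)\le\E d_2(X')+\sum_i\theta_i\le\log\frac1\alpha+\sum_i\big(\log(1-\theta_i)+\theta_i\big)\le\log\frac1\alpha ,
\end{align*}
as required.
\end{proof}

\begin{corollary}
\label{corMedian}
Let $f$ be monotone subadditive, with $X^*\le b$ almost surely and $\P(S\le M)\ge1/2$. Then
\begin{align*}
\E S\le\tfrac32M+b\log2 .
\end{align*}
For unrestricted $n$, neither constant can be reduced, even if the other is increased.
\end{corollary}

\begin{proof}
Take $A=\{x:f(x,[n])\le M\}$.
On $A$ we have $S\le M$, and by (\ref{block}) we have $S\le2M+b\,d_2(X)$ almost surely.
So $\E S\le(2-\alpha)M+b\,\E d_2(X)$, and Theorem~\ref{mean} gives the bound.

If $S$ is binomial with $\P(S=0)=1/2$, then we may take $M=0$ and $b=1$, and $\E S\to\log2$ as $n\to\infty$.
For the other constant we use an example of the kind given by Vondr\'ak~\cite{Vondrak10}.
Take integers $r\ge M\ge1$ and $n=2r+1$ fair Bernoulli variables, and put
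\begin{align*}
f(x,I):=\psi\Big(\sum_{i\in I}x_i\Big),\qquad\psi(u):=\min\{u,M\}+\min\{(u-r)_+,M\}.
\end{align*}
If $u,v\ge M$ then $\psi(u+v)\le2M\le\psi(u)+\psi(v)$.
If $v<M$ then $\psi(u+v)\le\psi(u)+v=\psi(u)+\psi(v)$.
So $f$ is monotone subadditive, with $b=1$ and $\P(S\le M)=1/2$.
As $r\to\infty$ we have $\E S\to\frac32M$, and $M$ may be arbitrarily large.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Aldous16} Aldous, D.J.: Weak concentration for first passage percolation times on graphs and general increasing set-valued processes. ALEA Lat. Am. J. Probab. Math. Stat. 13, 925--940 (2016)
\bibitem{BEM66} Birnbaum, Z.W., Esary, J.D., Marshall, A.W.: A stochastic characterization of wear-out for components and systems. Ann. Math. Statist. 37, 816--825 (1966)
\bibitem{Dance12} Dance, C.R.: An inequality for the sum of independent bounded random variables. arXiv:1210.6484 (2012)
\bibitem{Dembo97} Dembo, A.: Information inequalities and concentration of measure. Ann. Probab. 25, 927--939 (1997)
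\bibitem{Feige06} Feige, U.: On sums of independent random variables with unbounded variance and estimating the average degree in a graph. SIAM J. Comput. 35, 964--984 (2006)
\bibitem{FH25} Feige, U., Huang, S.: Concentration and maximin fair allocations for subadditive valuations. arXiv preprint (2025)
\bibitem{HJ74} Hoffmann-J{\o}rgensen, J.: Sums of independent Banach space valued random variables. Studia Math. 52, 159--186 (1974)
\bibitem{KN03} Klass, M.J., Nowicki, K.: An optimal bound on the tail distribution of the number of recurrences of an event in product spaces. Probab. Theory Related Fields 126, 51--60 (2003)
\bibitem{MR58} Mulholland, H.P., Rogers, C.A.: Representation theorems for distribution functions. Proc. London Math. Soc. (3) 8, 177--223 (1958)
\bibitem{Samuels65} Samuels, S.M.: On the number of successes in independent trials. Ann. Math. Statist. 36, 1272--1278 (1965)
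\bibitem{Schechtman03} Schechtman, G.: Concentration, results and applications. In: Handbook of the Geometry of Banach Spaces, vol.~2, pp. 1603--1634. North-Holland (2003)
\bibitem{Talagrand89} Talagrand, M.: Isoperimetry and integrability of the sum of independent Banach-space valued random variables. Ann. Probab. 17, 1546--1570 (1989)
\bibitem{Talagrand95} Talagrand, M.: Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IH\'ES 81, 73--205 (1995)
\bibitem{Vondrak10} Vondr\'ak, J.: A note on concentration of submodular functions. arXiv:1005.2791 (2010)
\end{thebibliography}

\end{document}
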